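\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bt}{\boldsymbol{\tau}}

\biboptions{sort}

\begin{document}

\begin{frontmatter}

\title{On Throughput Capacity of Buffer-Limited MANETs with Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If each of the $n$ nodes of a mobile ad hoc network (MANET) can hold only $B\le n$ packets for relaying, packet forwarding gives a per-flow throughput of order $B/n$. This paper studies the capacity of such a network under arbitrary coding of the packets. We use the cell-partitioned model with i.i.d.\ mobility, fixed node density and permutation traffic. Delay is unconstrained, a node knows all past positions and the current occupants of its own cell, and a destination may keep an unlimited log of received packets, which it can use for decoding but not for relaying. In this model we prove that every code has throughput $O(1/\log(2n/B))$, so constant throughput requires $B=\Omega(n)$ even with coding. We then construct linear two-hop codes that achieve $\Omega(1/\log^2(2n/B))$ for every $B$. A one-packet buffer therefore supports throughput $\Omega(1/\log^2 n)$, against $O(1/n)$ for forwarding. When $B\ge 2^{(\log_2 n)^{\epsilon}}$ for a fixed $\epsilon>0$, the codes match the upper bound and the capacity is $\Theta(1/\log(2n/B))$. For smaller buffers a gap of at most one logarithmic factor remains.
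\end{abstract}

\end{frontmatter}

\section{Introduction} \label{section:introduction}

In a mobile ad hoc network (MANET), data travels both over wireless links and inside the memory of moving nodes. The second mechanism is what allows such networks to scale. The per-node throughput of a static network vanishes as the number $n$ of nodes grows \cite{Gupta}, whereas Grossglauser and Tse \cite{Grossglauser} obtained constant throughput from mobile two-hop relaying. Neely and Modiano \cite{Neely} later found the exact constant for cell-partitioned networks. Both of these results allow relays to store arbitrarily many packets.

With relay buffers of $B$ packets, the known results are much more pessimistic. Herdtner and Chong \cite{Herdtner} bounded the throughput of packet forwarding by $O(\sqrt{B/n})$. For cell-partitioned networks, Liu, Sheng, Xu, Li and Jiang \cite{Liu} analyzed a family of two-hop relay schemes and obtained the law $\Theta(B/n)$. They concluded that buffers should grow linearly with $n$ if throughput is not to vanish. The reason for this law is simple. A stored packet is useful to one destination, and it occupies its place for about $n$ slots before that destination appears.

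This reasoning does not apply to coded packets. A sum of packets from many flows can be useful to many destinations at once, provided that they hold suitable side information. It is therefore not clear whether $B/n$ is a limit of the network or only a limit of forwarding. Nor is it clear whether linear buffers are really needed for constant throughput.

This paper answers both questions for the network of \cite{Liu}. As in that work, the buffer constraint applies to what a node can relay. We let a destination keep what it receives for the sole purpose of decoding its own flow, we treat past node positions as known, and we place no limit on delay. The contributions are as follows.

\begin{itemize}
\item We prove that every code, linear or not and with any number of hops, has throughput $O(1/\log(2n/B))$ for $1\le B\le n$. Hence linear buffers are necessary for constant throughput in the information-theoretic sense.

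\item We develop a framework for coded two-hop relaying. Its main tool shows that, at a logarithmic cost, relays that meet nodes in an unpredictable order can imitate relays whose meetings are known in advance.

\item With one-packet buffers, the framework gives throughput $\Omega(1/\log^2 n)$ using only XOR operations. This exceeds the throughput of every forwarding scheme by a factor $\Omega(n/\log^2 n)$.

\item With $B\ge 2^{(\log_2 n)^\epsilon}$ for a fixed $\epsilon>0$, the framework meets the upper bound. The capacity is then $\Theta(1/\log(2n/B))$, and two hops are order-optimal.
\end{itemize}

Section~\ref{section:preliminaries} defines the model. Section~\ref{section:capacity} states the main result and derives the upper bound. Section~\ref{section:framework} presents the coding framework, which Section~\ref{section:cases} applies to two buffer regimes. Sections~\ref{section:discussion} and~\ref{section:related} discuss the assumptions and earlier work, and Section~\ref{section:conclusion} concludes. The three lemmas are proved in the appendices.

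\section{Preliminaries} \label{section:preliminaries}

Table~\ref{table:notations} lists the main symbols. We write $[k]=\{1,\dots,k\}$ and $X_{[k]}=(X_1,\dots,X_k)$.

\begin{table}[t]
\caption{Main notations}
\label{table:notations}
\centering
\begin{tabular}{ll}
\hline
Symbol & Quantity\\
\hline
$n$, $m^2$ & Numbers of nodes and of cells\\
$d$ & Node density $n/m^2$, a fixed constant\\
$p_0$ & Probability that a given cell holds at least two nodes\\
$B$ & Relay buffer size in packets, $1\le B\le n$\\
$L$ & Packet length in bits\\
$\Lambda$ & $\log_2(2n/B)$\\
$T_c$ & Throughput capacity over all codes\\
\hline
\end{tabular}
\end{table}

\subsection{System Models}

We use the cell-partitioned network with local transmissions of \cite{Neely,Liu}. There are $n\ge16$ nodes and $m^2$ cells, and $d=n/m^2$ is fixed. In each slot every node occupies a uniformly random cell, independently across nodes and slots. The vector of positions in slot $t$ is denoted by $\omega_t$. The probability that a given cell holds at least two nodes is
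\begin{equation*}
p_0=1-(1-m^{-2})^n-d(1-m^{-2})^{n-1}.
\end{equation*}
It tends to $1-e^{-d}-de^{-d}$, so it is bounded below by a positive constant depending on $d$.

In each slot at most one node per cell transmits, and it sends one packet of $L\ge\log_2n$ bits. The other occupants of the cell receive this packet. Our constructions use only one receiver per transmission, so all results also hold when overhearing is excluded.

The traffic is an arbitrary permutation without fixed points. Thus there are $n$ flows, and every node is the source of one flow and the destination of another.

\subsection{Node Model and Buffer Constraint}

A node has three memories.
\begin{itemize}
\item The \emph{local queue} holds the message of the node's own flow and is read-only.
\item The \emph{relay buffer} holds $BL$ bits, initially zero, and may be rewritten freely.
\item The \emph{receive log} records the packets that the node receives. Only the node's decoder may read it, at the end of the block.
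\end{itemize}
The first two memories correspond to the two queues in \cite{Liu}. The third is the receiving counterpart of the unlimited local queue. It plays no role in forwarding, but a coding model has to specify it. Data of other flows can influence a node's transmissions only through its relay buffer.

\subsection{Coding Schemes} \label{subsection:schemes}

All nodes share a random variable $\Xi$, independent of the messages and the positions. The \emph{view} of a cell in slot $t$ consists of $\Xi$, the past positions $\omega_1,\dots,\omega_{t-1}$, the identity of the cell and the set of its current occupants. A \emph{code} of length $N$ specifies the following.
\begin{enumerate}
\item In each slot $t\le N$, the transmitter of a cell, if any, is a function of the view.
\item The transmitted packet is a function of the view and of the transmitter's message and relay buffer.
\item Each node then replaces its relay buffer by a function of the view, its message, its old buffer and the packet it received, if any.
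\item After slot $N$, each destination estimates its message from its receive log, its local queue, $\Xi$ and $\omega_1,\dots,\omega_N$.
\end{enumerate}
These functions are otherwise arbitrary.

\subsection{Basic Definitions}

\textbf{Achievable Throughput}: Let the messages be independent and uniform, each consisting of $\lfloor NR\rfloor$ packets. The throughput $R$ is \emph{achievable} if there are codes of length $N$ for which the probability that some destination errs tends to zero as $N\to\infty$, with $n$, $B$ and $L$ fixed.

\textbf{Throughput Capacity}: The \emph{throughput capacity} $T_c$ is the supremum of the achievable throughputs, in packets per slot per flow.

\begin{remark} \label{remark:forwarding}
A \emph{forwarding scheme} stores and sends only unmodified copies of source packets. The usual counting argument bounds its throughput. At the start of a slot there are at most $nB$ buffered copies and $n$ sources, and each of them shares a cell with its destination with probability $1/m^2$. The expected number of deliveries per slot is thus at most $d(B+1)$, and the per-flow throughput is at most $d(B+1)/n$.
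\end{remark}

\section{Throughput Capacity Analysis} \label{section:capacity}

\begin{theorem} \label{theorem:main}
(\textbf{Main result}) Consider the model of Section~\ref{section:preliminaries} with $1\le B\le n$, and let $\Lambda=\log_2(2n/B)$. There are positive constants $C$ and $c$ depending only on $d$, and $c_\epsilon$ depending only on $d$ and $\epsilon$, such that the following hold.
\begin{enumerate}
\item[(a)] $T_c\le C/\Lambda$. Moreover, $T_c\le(1+o(1))/\ln(n/B)$ as $n/B\to\infty$.
\item[(b)] $T_c\ge c/\Lambda^2$.
\item[(c)] If $0<\epsilon\le1$ and $\log_2B\ge\Lambda^\epsilon$, then $T_c\ge c_\epsilon/\Lambda$.
\end{enumerate}
The lower bounds are achieved by linear codes that use only source-to-relay and relay-to-destination transmissions. In particular, for fixed $d$ and $\epsilon$,
\begin{equation}
T_c=\Theta\left(\frac{1}{\log(2n/B)}\right)\qquad\text{for}\quad 2^{(\log_2n)^\epsilon}\le B\le n.
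\end{equation}
\end{theorem}

Parts (b) and (c) are proved in Section~\ref{section:cases}. Part (a) rests on the following inequality.

\begin{lemma} \label{lemma:converse}
Let $1\le k_0<K$ be integers with $K\le n/3$ and $2K<m^2$. Then
\begin{equation}
T_c\le\frac{2dK}{n}+\frac{1+dB/k_0}{\ln(K/k_0)}. \label{eq:converse}
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in \ref{appendix:converse}.
\end{proof}

The idea is that relay buffers are filled before the next positions are drawn. Together they act like a broadcast transmitter with outdated channel knowledge, for which Maddah-Ali and Tse \cite{MaddahAli} proved a logarithmic loss. Unlike that transmitter, a relay sees whom it has met before it chooses what to send. The term $dB/k_0$ bounds the value of this choice, and the term $2dK/n$ accounts for meetings among the endpoints of $K$ selected flows.

\begin{proof}[Proof of Theorem~\ref{theorem:main}(a)]
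Put $x=n/B$, $k_0=\lceil B\ln x\rceil$ and $K=\lfloor n/\ln^2x\rfloor$. The hypotheses of Lemma~\ref{lemma:converse} hold once $x$ exceeds a constant depending on $d$. As $x\to\infty$ we have $\ln(K/k_0)=(1-o(1))\ln x$, $dB/k_0\le d/\ln x$ and $2dK/n\le2d/\ln^2x$. Hence $T_c\le(1+o(1))/\ln x$, where the $o(1)$ term is bounded in terms of $x$ and $d$ alone. For bounded $x$ we use $T_c\le1$, which holds because a destination receives at most one packet per slot.
\end{proof}

Parts (a) and (b), together with Remark~\ref{remark:forwarding}, answer the two questions of the introduction.

\begin{corollary}
In the model of Section~\ref{section:preliminaries}, $T_c$ stays bounded away from zero as $n\to\infty$ if and only if $B=\Omega(n)$. For $B=1$, it exceeds the throughput of every forwarding scheme by a factor $\Omega(n/\log^2n)$.
\end{corollary}

\section{Coded Two-Hop Relay Framework} \label{section:framework}

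Our codes deliver one sum of many data blocks to all the destinations concerned. This is cheap, because the same sum serves all of them. Each destination must also learn the sum of the blocks other than the one it wants. We arrange this in such a way that relays would only have to visit independent, uniformly random sequences of nodes. Mobility does produce such sequences, but it does not announce them in advance. We first show how to overcome this difficulty and then describe the sums.

\subsection{Classes and Relay Operations} \label{subsection:operations}

In each cell with at least two nodes, a uniformly random ordered pair is scheduled as transmitter and receiver, using a fresh part of $\Xi$. We call this pair a \emph{contact}. The sets of contacts in different slots are i.i.d., and a given ordered pair is a contact with probability
\begin{equation*}
\theta=\frac{m^2p_0}{n(n-1)}=\frac{p_0}{d(n-1)}.
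\end{equation*}

Divide the flows into four batches of at most $\lceil n/4\rceil$ flows, served one after another. While a batch is served, $n_r=\lceil n/3\rceil$ nodes that are not endpoints of its flows act as relays. Such nodes exist because $n\ge16$, and
\begin{equation}
n_r\theta\ge \frac{p_0}{3d}. \label{eq:contact_rate}
\end{equation}

Let $\F$ be a field of characteristic two with at most $n$ elements. A \emph{word} is a vector of $\lfloor L/\log_2|\F|\rfloor$ elements of $\F$. It fits in a packet and carries at least $L/2$ bits. All linear operations below are over $\F$.

Fix an integer $1\le b\le\min\{B,2n/B\}$. Since $\lfloor B/b\rfloor\cdot nb/B\ge n/2$, a batch can be divided into at most $\lfloor B/b\rfloor$ \emph{classes}, each with a number $\nu$ of flows satisfying
\begin{equation}
\nu\le\lceil nb/B\rceil\le(2n/B)^2=2^{2\Lambda}. \label{eq:class_size}
\end{equation}
Every relay reserves $b$ \emph{registers} of one word for each class. A contact from a source to a relay, or from a relay to a destination, belongs to the class of that source or destination. The classes therefore run simultaneously without competing for contacts or memory. From now on we consider one class and label its flows by $[\nu]$.

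In an \emph{upload}, a source sends the relay a linear combination of its own words. In a \emph{download}, the relay sends a destination a linear combination of its registers. Each operation has two versions.
\begin{itemize}
\item A \emph{blind} operation uses the next contact of the required direction with any flow of the class. Its mean waiting time is $1/(\nu\theta)$, and we give it weight $1$. The flows that one relay meets in successive blind operations are independent and uniform on $[\nu]$.
\item A \emph{directed} operation waits for a specified flow. Its mean waiting time is $1/\theta$, and we give it weight $\nu$.
\end{itemize}

A \emph{job} is a sequence of operations performed by one relay, starting from zero registers. A \emph{stage} is a list of jobs that is fixed when the stage begins, and it ends when all of them are finished.

We keep $n$ fixed and let the number $Q$ of words per flow tend to infinity. Terms written $o(\cdot)$ in this limit are meant in probability. In our codes the number of stages and the length of a job do not grow with $Q$, and a stage has $O(Q)$ jobs. The jobs of a stage can therefore be dealt out so that the total weights given to the relays differ by $O(1)$. Given the history before the stage, the waiting times of one relay are independent geometric variables. Applying Chebyshev's inequality to each relay in each stage shows that stages of total weight $\Gamma$ take
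\begin{equation}
\frac{\Gamma}{n_r\nu\theta}+o(Q)\quad\text{slots}. \label{eq:time}
\end{equation}

\subsection{Serving Prescribed Itineraries}

A \emph{program} is a fixed sequence of $\ell$ steps acting on $b$ registers, which are initially zero. Each step first applies a fixed linear map to the registers. An upload step then takes one input word and adds a fixed multiple of it to each register. A download step instead outputs a fixed linear combination of the registers.

An \emph{itinerary} $\tau\in[\nu]^\ell$ names a flow for each step. A \emph{load} is an array $u=(u_{j,a})$, indexed by upload steps $j$ and flows $a$, in which $u_{j,a}$ is a linear combination of the words of source $a$. It specifies what source $a$ sends if it is the one met at step $j$.

Let $\tau(u)$ be the list of outputs of the program when the input at each upload step $j$ is $u_{j,\tau_j}$. We say that $\tau(u)$ is \emph{delivered} if, for every download step $j$, the destination of flow $\tau_j$ can compute the output of that step from its log. The sum of two loads is a load, and
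\begin{equation}
\tau(u+u')=\tau(u)+\tau(u'). \label{eq:linear}
\end{equation}
A \emph{request} $(u,\tau)$ asks for $\tau(u)$ to be delivered. Running the program with directed operations serves it at weight $\ell\nu$. A \emph{blind run} with load $u$ has weight only $\ell$, but it delivers $\tau'(u)$ for a fresh uniform itinerary $\tau'$. The next lemma shows that blind runs are nevertheless almost as good.

\begin{lemma} \label{lemma:exchange}
Fix a program with $\ell$ steps. Suppose that $P=\Theta(Q)$ requests are given, with arbitrary loads, and that every itinerary occurs in $P\nu^{-\ell}+o(P)$ of them. Then all the requests can be served in a bounded number of stages of total weight at most
\begin{equation*}
\left(\lceil3\log_2\nu\rceil+2\right)\ell P+o(P).
\end{equation*}
\end{lemma}

\begin{proof}
The proof is given in \ref{appendix:exchange}.
\end{proof}

To see the idea, suppose that $u$ was requested along $\tau$ but ran along $\tau'$, while $u'$ was requested along $\tau'$ but ran along $\tau$. By (\ref{eq:linear}), it now suffices to deliver the single load $u+u'$ along both itineraries. Each source forms its own entries of $u+u'$, so sources need not cooperate. Every round of such pairings halves the number of loads at the same total weight. After $O(\log\nu)$ rounds, few enough loads remain to send each of them in full to every destination.

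\subsection{Cross-Sum Codes and Achievable Throughput}

\begin{definition}
Let $q\ge2$ and $\gamma\ge1$. A \emph{$(q,b,\gamma)$ cross-sum code} consists of an integer $\kappa\ge1$, a set of $q$ \emph{ports}, and at most $\gamma\kappa$ programs with $b$ registers. Port $i$ holds a block $x_i$ of $\kappa$ words, and the following are required.
\begin{enumerate}
\item Each program has exactly one step for each port. This step is either an upload of a fixed linear combination of the words of $x_i$, or a download to port $i$.
\item For each $i$, the block $\sum_{j\ne i}x_j$ is a fixed linear function of the downloads to port $i$ alone.
\end{enumerate}
\end{definition}

A port may not both upload and download in the same program. That would require a relay to meet the source and the destination of the same flow, which a uniform itinerary does not provide.

\begin{theorem} \label{theorem:framework}
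Suppose that a $(q,b,\gamma)$ cross-sum code exists over a field of characteristic two with at most $n$ elements, and that $b\le\min\{B,2n/B\}$. Then linear two-hop codes achieve
\begin{equation}
T_c\ge\frac{p_0}{264\,d\,\gamma\,h\,\Lambda},\qquad\text{where } h=\left\lceil\frac{4\Lambda}{\log_2q}\right\rceil. \label{eq:framework}
\end{equation}
\end{theorem}

\begin{proof}
Consider a class of $\nu$ flows, each with $Q$ words. By (\ref{eq:class_size}), $q^h\ge\nu^2$. Fix $\delta>0$ and take $\lceil(1+\delta)Q\nu/(\kappa q^h)\rceil$ complete $q$-ary trees of height $h$. Using $\Xi$, label the leaves independently and uniformly by flows in $[\nu]$. Assign to each leaf the next $\kappa$ words of its flow, padding with zeros when the message is exhausted. With probability tending to one, all words are assigned.

For a vertex $v$, let $x_v$ be the sum of the blocks at the leaves of its subtree. For a leaf $v$,
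\begin{equation}
x_v=x_{\mathrm{root}}-\sum_{v'}\ \sum_{v''\text{ a sibling of }v'}x_{v''}, \label{eq:tree}
\end{equation}
where $v'$ ranges over the non-root vertices on the path from $v$ to the root. We supply $x_{\mathrm{root}}$ and each inner sum to the destination of $v$.

\emph{Root sums.} For each of the $\kappa$ words of $x_{\mathrm{root}}$, one relay adds up the contributions of the $\nu$ sources by directed uploads. It then sends the result to the $\nu$ destinations by directed downloads. The weight per tree is $2\kappa\nu^2\le2\kappa q^h$, which is at most $2$ per leaf word.

\emph{Sibling sums.} Consider an internal vertex whose children have $s$ leaves each, and identify the children with the ports of the cross-sum code. Stretch each program by replacing every step with $s$ steps of the same kind, one for each leaf of that port. The linear map on the registers is applied only in the first of them. In an upload, each leaf supplies the prescribed linear combination of its own block, and by linearity the total effect is that of an upload by the port. In a download, every leaf of the port obtains the port's output. Once the outputs of all the stretched programs are delivered, the destination of each leaf below the vertex can compute the corresponding inner sum of (\ref{eq:tree}).

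Each stretched program gives one request for this vertex. Its itinerary lists the labels of the $qs$ leaves in the order of the steps. Its load has $u_{j,a}$ equal to the word supplied by the leaf of step $j$ if that leaf has label $a$, and equal to zero otherwise. Every leaf occurs in exactly one step, so the itinerary is uniform on $[\nu]^{qs}$. Distinct vertices at one level have disjoint sets of leaves, so their itineraries are independent.

By the law of large numbers, Lemma~\ref{lemma:exchange} applies separately to each level and each program. At one vertex the stretched programs have at most $\gamma\kappa qs$ steps in total, and there are $\kappa qs$ leaf words below it. Also, $\lceil3\log_2\nu\rceil+2\le9\Lambda$ by (\ref{eq:class_size}). Each level therefore costs weight at most $9\gamma\Lambda+o(1)$ per leaf word.

\emph{Throughput.} The total weight per leaf word is at most $9\gamma h\Lambda+2+o(1)\le11\gamma h\Lambda+o(1)$, and there are $(1+\delta)Q\nu+O(1)$ leaf words. By (\ref{eq:contact_rate}) and (\ref{eq:time}), every class of the batch finishes within
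\begin{equation*}
(1+\delta)\frac{33\,d\,\gamma h\Lambda}{p_0}\,Q+o(Q)
\end{equation*}
slots. There are four batches, and $Q$ words carry at least $Q/2$ packets. We stop at a deterministic time that is larger than the resulting bound by a factor $1+\delta$, and declare an error if work remains or some word is unassigned. The error probability tends to zero, and letting $\delta\to0$ gives (\ref{eq:framework}).

Finally, the job lists, the coefficients of all loads and the progress of every relay are determined by $\Xi$ and the past positions. The construction is thus a code in the sense of Section~\ref{subsection:schemes}.
\end{proof}

\section{Case Studies} \label{section:cases}

Theorem~\ref{theorem:framework} reduces the lower bounds to the design of cross-sum codes, a finite problem in which mobility plays no part.

\subsection{Throughput with Arbitrarily Small Buffers}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(b)]
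Take two ports, $\kappa=1$ and one register. In the first program, port $1$ uploads $x_1$ and port $2$ downloads it. In the second, the roles are exchanged. This is a $(2,1,2)$ cross-sum code over $\F_2$. Theorem~\ref{theorem:framework} applies with $h=\lceil4\Lambda\rceil\le5\Lambda$ and gives $T_c\ge p_0/(2640\,d\,\Lambda^2)$.
\end{proof}

In a blind run of this code, a relay XORs together the packets of the next $s$ sources of the class that it meets. It hands the result to the next $s$ destinations and then clears the register.

\subsection{Throughput Capacity with Subpolynomial or Larger Buffers}

The second factor $\Lambda$ above is the height of the tree. To remove it, we need a cross-sum code with constant $\gamma$ and far more ports than registers. Reed--Muller codes provide one.

\begin{lemma} \label{lemma:crosssum}
Let $w\ge2$ be an integer and let $g\ge1$ be such that $g+1$ is a power of two. Put $r=4(g+1)^2$ and $D=\binom{g+w-1}{w-1}$. There is a cross-sum code over $\F_r$ with
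\begin{equation*}
q=r^D,\qquad b=D\,r^{g+1},\qquad\gamma=4\cdot8^w\,w!.
\end{equation*}
\end{lemma}

\begin{proof}
The proof is given in \ref{appendix:crosssum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(c)]
Let $w=\lceil2/\epsilon\rceil+1$, and take the least $g$ allowed by Lemma~\ref{lemma:crosssum} with $g^{w-1}\ge(w-1)!\,\Lambda$. Then $g=O(\Lambda^{\epsilon/2})$, where implied constants in this proof depend only on $\epsilon$. We have
\begin{equation*}
\Lambda\le\frac{g^{w-1}}{(w-1)!}\le D\le(g+1)^{w-1}.
\end{equation*}
Since $r\ge16$, it follows that $\log_2q\ge4\Lambda$, so $h=1$. Moreover,
\begin{equation*}
\log_2b=\log_2D+(g+1)\log_2r=O\left(\Lambda^{\epsilon/2}\log(2\Lambda)\right).
\end{equation*}
Hence there is $\Lambda_0=\Lambda_0(\epsilon)$ such that, for $\Lambda\ge\Lambda_0$,
\begin{equation*}
\log_2b\le\Lambda^\epsilon\le\min\{\log_2B,\Lambda\}.
\end{equation*}
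In this case $b\le\min\{B,2n/B\}$ and $r\le b\le n$. Theorem~\ref{theorem:framework} gives $T_c\ge p_0/(264\,d\,\gamma\Lambda)$, and $\gamma$ depends only on $\epsilon$. For $\Lambda<\Lambda_0$, part (b) gives $T_c\ge c/(\Lambda_0\Lambda)$.

The last assertion of Theorem~\ref{theorem:main} follows from (a) and (c), because $\Lambda\le\log_2n$ when $B\ge2$.
\end{proof}

\section{Discussions} \label{section:discussion}

Table~\ref{table:comparison} compares Theorem~\ref{theorem:main} with Remark~\ref{remark:forwarding}. The forwarding bound is proportional to the buffer size. The capacity, in contrast, changes by only a constant factor as $B$ grows from $2^{\sqrt{\log_2n}}$ to $n^{0.99}$.

\begin{table}[t]
\caption{Per-flow throughput at fixed density}
\label{table:comparison}
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{lll}
\hline
Buffer size $B$ & Any forwarding scheme & Capacity $T_c$\\
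\hline
$1$ & $O(1/n)$ & $\Omega(1/\log^2n)$ and $O(1/\log n)$\\
$2^{\sqrt{\log_2n}}$ & $O(n^{-1+o(1)})$ & $\Theta(1/\log n)$\\
$\sqrt n$ & $O(1/\sqrt n)$ & $\Theta(1/\log n)$\\
$n/\log n$ & $O(1/\log n)$ & $\Theta(1/\log\log n)$\\
$n$ & $O(1)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

The lower bounds are capacity statements and do not give practical protocols. Their constants are small. The pairing in Lemma~\ref{lemma:exchange} needs every tuple of itineraries to occur many times, so the block length, the delay and the receive logs are at least exponential in the class size. The results thus concern relay memory. They do not show a coding gain when the decoder's memory is also limited to $B$ packets.

The codes also rely on control information, whose cost the model ignores. The itineraries run in one stage must be known before the next stage starts, and a source must know the current job and step of the relay it meets. The amount of this information per transmission does not depend on the packet length $L$.

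The upper bound remains valid if the receive logs, the delay or the control information are restricted. Its proof does use the assumption that a transmitter knows neither future positions nor the current occupants of other cells.

\section{Related Work} \label{section:related}

The closest results are the forwarding bounds of Herdtner and Chong \cite{Herdtner} and Liu \emph{et al.} \cite{Liu}. The latter analysis was extended to more general buffer constraints in \cite{LiuGeneral}. For cell-partitioned MANETs with unlimited buffers, Urgaonkar and Neely \cite{Urgaonkar} gave an example in which coding combined with wireless broadcast increases throughput, and they left the capacity with coding open. In static random networks, coding and broadcast give only a constant-factor gain \cite{LiuGoeckel}. In mobile networks, coding has been used to improve throughput--delay tradeoffs \cite{Ying,Kong}, and Zhang, Zhu and Fang \cite{Zhang} studied throughput--delay--storage tradeoffs when random linear coding replaces replication. Coding for a single flow through finite-buffer relays is analyzed in \cite{Vellambi,Torabkhani}. We know of no earlier proof that linear buffers are necessary for constant throughput under arbitrary coding, and of no earlier scheme with throughput $n^{-o(1)}$ and bounded relay buffers in this model.

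Several of our tools come from other settings. The harmonic weighting in Lemma~\ref{lemma:converse} follows the converse of Maddah-Ali and Tse \cite{MaddahAli} for the broadcast channel with delayed channel knowledge. Our bound on the value of a relay's choice uses a chain-rule argument of the kind familiar from correlation rounding \cite{Raghavendra}. Combining overheard transmissions into symbols of increasing order is the method of \cite{MaddahAli} and of feedback codes for broadcast erasure channels \cite{Wang,Gatzianas}. Pairing complementary channel states is the idea of ergodic interference alignment \cite{Nazer}, which Kang and Choi \cite{Kang} used with delayed feedback. A known obstacle with distributed sources is that no source can reconstruct an overheard sum \cite{Abdoli}. Lemma~\ref{lemma:exchange} avoids it by letting whole itineraries play the part of receivers.

Sending one sum to receivers that know all the other summands is the basic step of index coding \cite{Birk}. Lemma~\ref{lemma:crosssum} draws on the decoding of Reed--Muller codes along lines \cite{Yekhanin} and on the interpolation of products of polynomials, as in packed secret sharing \cite{Franklin}.

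\section{Conclusion} \label{section:conclusion}

We studied buffer-limited MANETs with i.i.d.\ mobility, known past positions, unconstrained delay and unlimited receive-only storage. In this setting the law $B/n$ is a limit of forwarding and not of the network. The capacity decreases only polylogarithmically in $n/B$, and it is $\Theta(1/\log(2n/B))$ whenever $2^{(\log_2n)^\epsilon}\le B\le n$ for a fixed $\epsilon>0$. The need for linear buffers at constant throughput, however, holds for all codes.

We have not determined the exact order for smaller buffers. For $B=1$ it lies between $1/\log^2n$ and $1/\log n$. It is also open how much of the coding gain survives when the delay or the decoder's memory is bounded by a polynomial in $n$.

\appendix

\section{Proof of Lemma~\ref{lemma:converse}} \label{appendix:converse}

Let $R$ be achievable. A flow shares an endpoint with at most two other flows, so we can greedily select $K\le n/3$ flows with $2K$ distinct endpoints. Call these endpoints \emph{terminals}. Number the selected flows $1,\dots,K$ in a uniformly random order, independent of everything else, and let $W_k$ be the message of flow $k$. Let $Z$ consist of this order, $\Xi$ and the messages of all unselected flows.

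All entropies and mutual informations below are measured in units of $L$ bits and are conditioned on $(Z,\omega_1,\dots,\omega_N)$. Each is therefore an average, over the values of these variables, of a quantity in which only $W_{[K]}$ is random.

\textbf{Reduction to one slot.} Let $y_k(t)$ be the packet received by destination $k$ in slot $t$, or zero if there is none. Put
\begin{equation*}
Y_k(t)=(y_k(1),\dots,y_k(t)),\qquad U_k(t)=(W_k,Y_k(t-1)).
\end{equation*}
Destination $k$ is not the source of a selected flow, so its local queue is part of $Z$. Fano's inequality, the independence of the messages and the chain rule give
\begin{align}
NR-o(N)&\le I\big(W_k;Y_{[k]}(N)\mid W_{[k-1]}\big)\nonumber\\
&=\sum_{t=1}^NI\big(W_k;y_{[k]}(t)\mid W_{[k-1]},Y_{[k]}(t-1)\big)\nonumber\\
&\le\sum_{t=1}^NI\big(U_k(t);y_{[k]}(t)\mid U_{[k-1]}(t)\big). \label{eq:fano}
\end{align}
Fix $t$ and omit it from the notation. Write $V_k=(U_k,y_k)$ and
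\begin{equation*}
\mu_k=\frac1kH(y_{[k]}\mid U_{[k]})\in[0,1],\qquad e_k=I(U_k;y_k\mid V_{[k-1]}).
\end{equation*}
For a fixed set $S$ of $k\ge2$ flows, Han's inequality \cite{Han} states that
\begin{equation*}
\sum_{j\in S}H(y_{S\setminus\{j\}}\mid U_S)\ge(k-1)H(y_S\mid U_S).
\end{equation*}
Given the set of the first $k$ flows, the $k$-th flow is uniform in that set. Hence $H(y_{[k-1]}\mid U_{[k]})\ge(k-1)\mu_k$, and
\begin{align}
I(U_k;y_{[k]}\mid U_{[k-1]})&=H(y_{[k-1]}\mid U_{[k-1]})-H(y_{[k-1]}\mid U_{[k]})+e_k\nonumber\\
&\le(k-1)(\mu_{k-1}-\mu_k)+e_k. \label{eq:oneslot}
\end{align}

\textbf{Use of the buffer constraint.} Since $2K<m^2$, some cell contains no terminal in slot $t$. Call the lowest-numbered such cell the \emph{probe cell}, and let $X^*$ be the list of the buffers of its occupants at the start of the slot. Given the positions of the terminals, the other nodes are placed uniformly. The probe cell thus has at most $d$ occupants on average, and $H(X^*)\le dB$. With $\eta_k=I(X^*;V_k\mid V_{[k-1]})\ge0$, the chain rule gives
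\begin{equation}
\sum_{k=1}^K\eta_k\le dB. \label{eq:eta}
\end{equation}
We claim that
\begin{equation}
e_k\le\frac{2dK}{n}+\eta_k. \label{eq:ek}
\end{equation}

The variables involved do not depend on positions after slot $t$. Fix $Z$ and $\omega_1,\dots,\omega_{t-1}$, so that the remaining average is over $\omega_t$. All the $U_j$, and all buffers at the start of the slot, are now fixed functions of $W_{[K]}$. The function of $W_{[K]}$ that gives $y_j$ depends on $\omega_t$ only through the identity and the occupants of the cell of destination $j$.

Let $\mathcal A$ be the event that destination $k$ is the only terminal in its cell. Its complement has probability at most $2K/m^2=2dK/n$. Since $y_k$ is one packet, the complement contributes at most $2dK/n$ to $e_k$.

On $\mathcal A$, let $X'$ be the list of the buffers of the other occupants of that cell. Their messages are part of $Z$, so $y_k$ is a function of $X'$. For each $\omega_t\in\mathcal A$, the value of $I(U_k;y_k\mid V_{[k-1]})$ is therefore at most that of $I(U_k;X'\mid V_{[k-1]})$.

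Now exchange the non-terminal occupants of the cell of destination $k$ with the occupants of the probe cell. This is a probability-preserving involution of $\mathcal A$ that moves no terminal. It does not affect the cells of destinations $1,\dots,k-1$. Hence it leaves the functions $U_k$ and $V_{[k-1]}$ unchanged, and it turns $X'$ into $X^*$. The contribution of $\mathcal A$ to $e_k$ is thus at most
\begin{equation*}
I(U_k;X^*\mid V_{[k-1]})\le I(V_k;X^*\mid V_{[k-1]})=\eta_k,
\end{equation*}
which proves (\ref{eq:ek}).

\textbf{Summation.} Divide (\ref{eq:oneslot}) by $k-1$ and sum over $k_0<k\le K$. By (\ref{eq:eta}) and (\ref{eq:ek}),
\begin{equation*}
\sum_{k=k_0+1}^K\frac{I(U_k;y_{[k]}\mid U_{[k-1]})-2dK/n}{k-1}\le\mu_{k_0}-\mu_K+\frac{dB}{k_0}\le1+\frac{dB}{k_0}.
\end{equation*}
Average over $t$, apply (\ref{eq:fano}) and let $N\to\infty$. This yields
\begin{equation*}
\left(R-\frac{2dK}{n}\right)\sum_{k=k_0}^{K-1}\frac1k\le1+\frac{dB}{k_0}.
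\end{equation*}
The sum on the left is at least $\ln(K/k_0)$, and (\ref{eq:converse}) follows. \qed

\section{Proof of Lemma~\ref{lemma:exchange}} \label{appendix:exchange}

A \emph{request of order $J$} is a pair $(u,\bt)$, where $u$ is a load and $\bt$ is a $J$-tuple of itineraries. It asks for $\tau(u)$ to be delivered for every $\tau$ in $\bt$, and we write $\bt(u)$ for the list of all these outputs. There are $A_J=\nu^{\ell J}$ tuples. A family of $P'+o(P)$ requests of order $J$ is \emph{balanced} if every tuple occurs $P'/A_J+o(P)$ times. The given requests form a balanced family of order $1$.

\textbf{Publishing a load.} A request of any order can be served by sending every entry of its load to every destination of the class. A load has at most $\ell\nu$ entries, and each needs one register, one directed upload and $\nu$ directed downloads. Publishing a load therefore has weight at most
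\begin{equation}
\ell\nu\cdot(1+\nu)\nu\le2\ell\nu^3. \label{eq:publish}
\end{equation}

\textbf{Doubling the order.} Suppose that we have a balanced family of $P/J+o(P)$ requests of order $J$. In one stage, each request $(u,\bt)$ is given to a relay, which performs $J$ blind runs with load $u$. The weight of the stage is $\ell P+o(P)$. If the runs follow the tuple $\bt'$, then $\bt'(u)$ is delivered, and we say that the request has \emph{type} $(\bt,\bt')$.

Condition on the history before the stage. For one relay, the tuples $\bt'$ of its successive jobs are independent and uniform. Among its requests with a given tuple $\bt$, the number with type $(\bt,\bt')$ is therefore binomial with success probability $1/A_J$. We apply Chebyshev's inequality to each relay and add over the fixed number of relays, so no independence between relays is needed. It follows that every type occurs
\begin{equation*}
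\frac{P}{JA_J^2}+o(P)
\end{equation*}
times.

Pair the requests of type $(\bt,\bt')$ with those of type $(\bt',\bt)$. If $\bt=\bt'$, pair them among themselves. Only $o(P)$ requests are left over, and we publish their loads at total weight $o(P)$.

Replace each pair $(u,\bt)$, $(u',\bt')$ by one request of order $2J$. Its load is $u+u'$, and its tuple is the concatenation of $\bt$ and $\bt'$. For $\bt\ne\bt'$, use each of the two orders of concatenation for half of the pairs, up to rounding. Every $2J$-tuple then occurs $P/(2JA_J^2)+o(P)$ times, including those with two equal halves. Since $A_{2J}=A_J^2$, the new family is balanced and has $P/(2J)+o(P)$ members.

Serving the new request serves both old ones. Indeed, by (\ref{eq:linear}),
\begin{equation*}
\bt(u)=\bt(u+u')-\bt(u'),\qquad\bt'(u')=\bt'(u+u')-\bt'(u).
\end{equation*}
In each identity, the new request supplies the first term on the right and the blind runs have supplied the second. The two terms use the same itineraries, so corresponding outputs are known to the same destination, which subtracts them.

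\textbf{Total weight.} Double the order $\Phi=\lceil3\log_2\nu\rceil$ times, at total weight $\Phi\ell P+o(P)$. At most $P/\nu^3+o(P)$ requests remain. By (\ref{eq:publish}), publishing their loads has weight at most $2\ell P+o(P)$. Undoing the doublings in reverse order serves all the original requests. \qed

\section{Proof of Lemma~\ref{lemma:crosssum}} \label{appendix:crosssum}

Let $\F=\F_r$, and let $\Tr:\F\to\F_2$ be the trace. We use Weil's bound \cite[Theorem~5.38]{Lidl}: if $\phi\in\F[\lambda]$ has odd degree $g$, then
\begin{equation*}
\Big|\sum_{\lambda\in\F}(-1)^{\Tr\phi(\lambda)}\Big|\le(g-1)\sqrt r.
\end{equation*}
Our $g$ is odd and $(g-1)\sqrt r<r/2$. Hence every polynomial $\phi$ of degree exactly $g$ satisfies
\begin{equation}
\big|\{\lambda\in\F:\Tr\phi(\lambda)=1\}\big|>r/4. \label{eq:weil}
\end{equation}
We also use the fact that a nonzero polynomial of total degree less than $r$ does not vanish on all of $\F^w$. Consequently, any space of such polynomials has a set of points at which evaluation is an isomorphism.

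\textbf{Ports.} The ports are the homogeneous polynomials $f$ of degree $g$ in $w$ variables, including zero. They form a space of dimension $D$, so there are $q=r^D$ ports. Choose $\xi_1,\dots,\xi_D\in\F^w$, necessarily nonzero, such that $f$ is determined by its \emph{digits} $f(\xi_1),\dots,f(\xi_D)$. Order the ports lexicographically by their digits, using any order on $\F$.

For $z\in\F^w$, the univariate polynomial
\begin{equation*}
f^{z,i}(\lambda)=f(z+\lambda\xi_i)
\end{equation*}
has degree at most $g$, and its coefficient of $\lambda^g$ is the digit $f(\xi_i)$. Suppose that $f$ and $f'$ differ in digit $i$. Applying (\ref{eq:weil}) to $(f-f')^{z,i}$ shows that $\Tr f\ne\Tr f'$ at more than $r/4$ points of every line with direction $\xi_i$.

\textbf{Encoding.} The polynomials in $w$ variables of total degree at most $r/8$ form a space of dimension
\begin{equation*}
\kappa=\binom{r/8+w}{w}\ge\frac{r^w}{8^w\,w!}.
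\end{equation*}
Choose points $z_1,\dots,z_\kappa$ and a basis $v_1,\dots,v_\kappa$ of this space such that $v_k(z_j)$ is $1$ for $j=k$ and $0$ otherwise. Port $f$ encodes its block $(x_{f,1},\dots,x_{f,\kappa})$ as
\begin{equation*}
x_f(z)=\sum_{k=1}^\kappa v_k(z)\,x_{f,k},\qquad z\in\F^w.
\end{equation*}

\textbf{Weights.} Let $\mathcal L$ be a line and let $S\subseteq\mathcal L$ have more than $r/4$ points. By Lagrange interpolation, the values on $S$ of a polynomial $G$ of total degree at most $r/4$ linearly determine its values on $\mathcal L$. We can therefore fix a function $\rho_{\mathcal L,S}:\mathcal L\to\F$, vanishing outside $S$, such that
\begin{equation}
\sum_{z\in\mathcal L}\rho_{\mathcal L,S}(z)G(z)=\sum_{j:\,z_j\in\mathcal L}G(z_j) \label{eq:line}
\end{equation}
for all such $G$.

Let $f\ne f'$, and let $i$ be the first digit in which they differ. For $z\in\F^w$, define $\rho_{f,f'}(z)=\rho_{\mathcal L,S}(z)$, where $\mathcal L$ is the line through $z$ with direction $\xi_i$, and $S$ is the set of points of $\mathcal L$ at which $\Tr f\ne\Tr f'$. This function has three properties.
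\begin{enumerate}
\item[(i)] $\rho_{f,f'}(z)=0$ whenever $\Tr f(z)=\Tr f'(z)$.
\item[(ii)] For given $f$, $z$ and $i$, the value $\rho_{f,f'}(z)$ depends on $f'$ only through $(f')^{z,i}$.
\item[(iii)] $\sum_{z\in\F^w}v_k(z)\,\rho_{f,f'}(z)\,x_{f'}(z)=x_{f',k}$ for every $k\in[\kappa]$.
\end{enumerate}
The first two follow from the definition. For the third, sum (\ref{eq:line}) over all lines with direction $\xi_i$, taking $G=v_kv_{k'}$. This gives
\begin{equation*}
\sum_{z\in\F^w}\rho_{f,f'}(z)v_k(z)v_{k'}(z)=\sum_{j=1}^\kappa v_k(z_j)v_{k'}(z_j),
\end{equation*}
which is $1$ for $k=k'$ and $0$ otherwise.

\textbf{Programs.} For each $z\in\F^w$ and each $\beta\in\F_2$ there are two programs. One visits the ports in lexicographic order and the other in the reverse order. In both, a port $f$ with $\Tr f(z)=\beta$ uploads $x_f(z)$. A port $f$ with $\Tr f(z)\ne\beta$ downloads
\begin{equation}
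\sum_{f'}\rho_{f,f'}(z)\,x_{f'}(z), \label{eq:download}
\end{equation}
where $f'$ ranges over the ports that have uploaded earlier in that program. Every port has exactly one step in each program, and the number of programs is $4r^w\le4\cdot8^w\,w!\,\kappa$.

\textbf{Decoding.} For each $z$, port $f$ downloads in the two programs with $\beta\ne\Tr f(z)$. Every port that uploads in these programs precedes $f$ in exactly one of them. By (i), the two downloads add up to
\begin{equation*}
\sum_{f'\ne f}\rho_{f,f'}(z)\,x_{f'}(z).
\end{equation*}
The port multiplies this word by $v_k(z)$ and sums over $z$. By (iii), the result is $\sum_{f'\ne f}x_{f',k}$, as required.

\textbf{Registers.} It remains to compute (\ref{eq:download}) with $Dr^{g+1}$ registers. Keep one register for each pair $(i,\phi)$, where $i\in[D]$ and $\phi\in\F[\lambda]$ has degree at most $g$. When port $f$ is reached, this register is to hold the sum of the earlier uploads $x_{f'}(z)$ for which $f'$ agrees with $f$ in the first $i-1$ digits and $(f')^{z,i}=\phi$.

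Ports with a common prefix of digits are consecutive in both orders, so two rules maintain this invariant. At the start of a step, clear all registers $(i,\phi)$ for which the first $i-1$ digits have just changed. In an upload by $f$, add $x_f(z)$ to register $(i,f^{z,i})$ for every $i$. Both rules are of the form allowed in a program.

The earlier uploaders that first differ from $f$ in digit $i$ are exactly those counted in the registers $(i,\phi)$ in which the coefficient of $\lambda^g$ in $\phi$ differs from $f(\xi_i)$. By (ii), all ports counted in one such register have the same coefficient in (\ref{eq:download}). Hence (\ref{eq:download}) is a fixed linear combination of the registers. \qed

\end{document}
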